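# Non-Convex Terminal Constraints in Mean-Field Linear Quadratic Control: A Sharp Existence Threshold at Hölder Exponent 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi solves mean-field linear quadratic problems with a convex quadratic terminal constraint by means of a Lagrange multiplier. We determine when the convexity of the constraint can be dropped. We assume deterministic coefficients, a uniformly convex cost, no pointwise constraint on the control and a positive definite initial covariance.

Consider a class of coefficients with controlled diffusion and positive definite running weights, which is open in the two control weights. Let $\omega$ be the modulus of continuity of the coefficients in time. We prove that every strictly feasible problem in the class with one quadratic terminal constraint has an optimal control if and only if two algebraic conditions hold and
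$$\int_0^1\frac{dt}{\omega(t)^2}=\infty .$$
Under the algebraic conditions, Hölder exponent $1/2$ therefore suffices and no smaller exponent does, in any dimension. The sufficient conditions also give existence, uniqueness and a feedback form for covariance steering with control-dependent noise, for systems without mean-field terms and targets in the relative interior of the attainable set.

**Keywords:** Lagrange Multiplier, KKT Conditions, Non-Convex Constraints, Linear Quadratic Mean-Field Control, Indefinite Riccati Equation, Covariance Steering

## Notation

- $\mathbb S^n$: the symmetric $n\times n$ matrices
- $|M|$, $M^\dagger$: the Frobenius norm and the Moore–Penrose inverse of $M$
- $W=(W_1,\dots,W_d)$: a standard Brownian motion, independent of a $\sigma$-field $\mathcal F_0$
- $\mathbb F$: the augmented filtration generated by $\mathcal F_0$ and $W$
- $\mathcal U=L^2_{\mathbb F}(0,T;\mathbb R^m)$: the Hilbert space of controls, with norm $\|\cdot\|$
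- $\bar X=\mathbb E[X]$ and $\tilde X=X-\mathbb E[X]$; we call $X$ centred if $\bar X=0$
- $F^0$: the purely quadratic part of a quadratic functional $F$ on $\mathcal U$; it is coercive if $F^0(u)\ge\delta\|u\|^2$ for some $\delta>0$
- $\omega$: a modulus, that is, a continuous, concave, non-decreasing function on $[0,\infty)$ which vanishes exactly at $0$
- $\omega$-continuous: satisfying $|f(t)-f(s)|\le K\omega(|t-s|)$ for some $K$
- $c,K$: positive constants which may change from line to line

# 1 Introduction

## 1.1 Overview

Mean-field linear quadratic (LQ) problems without constraints are solved by two Riccati equations [14]. In [12, Section 2.3], Shi adds a quadratic terminal constraint $H(u)\le0$ with positive definite weights. Under strict feasibility, Theorems 2.3.4 and 2.3.5 there give a multiplier and an optimal control satisfying the Karush–Kuhn–Tucker (KKT) conditions. Section 2.4 of [12] observes that convexity is essentially what the proofs use. This leaves out, for example, a lower bound on the terminal variance.

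In finite dimensions the convexity of a single quadratic constraint is not needed. The S-lemma provides the multiplier [10], and compactness provides the minimiser. The multiplier survives in the stochastic problem. The minimiser is in doubt, because a control in the diffusion can converge weakly to zero and still add a fixed amount of variance.

We show that the outcome depends on the regularity of the coefficients in time. Consider
$$dX=u\,(dt+dW),\qquad\text{minimise }\ \mathbb E\int_0^1R(t)u^2\,dt\quad\text{subject to }\ \mathbb E[X(1)^2]\ge\gamma,$$
with $X(0)$ standard normal. If $R$ is positive and $1/2$-Hölder, there is an optimal control for every $\gamma$. If
$$R(t)=t^{1/3}+\big(1+\tfrac32t^{2/3}\big)^{-1},$$
there is none for any $\gamma\ge34$. Our main result, Theorem 3.2.2, gives the exact boundary for classes of mean-field systems in every dimension.

For non-convex constrained control, Pfeiffer, Tan and Zhou [9] prove duality under expectation constraints, optimising over a convex set of probability measures. Bo, Wang and Yu [2] derive Fritz John necessary conditions for mean-field problems. Our question is whether an optimal control exists in $\mathcal U$.

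Our Lagrangian is an indefinite LQ functional, a subject which goes back to [4]. The closest work is that of Sun, Li and Yong [13]. They prove that uniform convexity is equivalent to solvability of the Riccati equation with $R+D^\top PD$ uniformly positive definite. They also show that finiteness of the value implies this when $D=0$ and $R$ is uniformly positive definite, and that in general even the existence of minimisers does not. We use their regularisation $R+\varepsilon I$. The new step is an estimate which keeps $R+D^\top PD$ away from singularity as $\varepsilon\to0$.

For covariance steering in continuous time, existence and uniqueness are known with additive noise [5] and with noise proportional to the state [7]. Neither paper allows the noise to depend on the control. In discrete time, Balci and Bakolas [1] show that control-dependent noise can force the optimal policy to be randomised. Under our conditions, this does not happen in continuous time for relatively interior targets.

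## 1.2 Outline of the paper

Chapter 2 proves existence under three conditions and applies it to covariance steering. Chapter 3 constructs a counterexample whenever one of the conditions fails. Chapter 4 gives explicit examples, one of which shows that the initial covariance cannot be allowed to vanish. Chapter 5 lists the limitations.

# 2 Lagrange Multiplier without Convexity

## 2.1 Introduction

We first show that if the Lagrangian has a minimiser, then its Riccati equation has a non-singular solution. We then use this solution to turn weak convergence of minimising sequences into strong convergence.

## 2.2 The Riccati equation of the Lagrangian

For $u\in\mathcal U$ and a square integrable $\mathcal F_0$-measurable $\xi$, the state in $\mathbb R^n$ solves
$$dX=(A\tilde X+\hat A\bar X+B\tilde u+\hat B\bar u)\,dt+\sum_{j=1}^d(C_j\tilde X+\hat C_j\bar X+D_j\tilde u+\hat D_j\bar u+\sigma_j)\,dW_j,\qquad X(0)=\xi .$$
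We suppress the index $j$, so that $D^\top PC$ means $\sum_jD_j^\top PC_j$. After a shift of time, the initial pairs $(t,\xi)$ of [12] are of this form.

A *terminal functional* is an expression
$$\Psi(u)=\mathbb E\langle G\tilde X(T),\tilde X(T)\rangle+\langle\hat G\bar X(T),\bar X(T)\rangle+2\langle g,\bar X(T)\rangle+g_0,$$
where $G,\hat G\in\mathbb S^n$ may have any sign. The cost is
$$J(u)=\mathbb E\int_0^T\Big[\Big\langle O\binom{\tilde X}{\tilde u},\binom{\tilde X}{\tilde u}\Big\rangle+\Big\langle\hat O\binom{\bar X}{\bar u},\binom{\bar X}{\bar u}\Big\rangle\Big]dt+\Psi_0(u),$$
where $\Psi_0$ is a terminal functional and
$$O=\begin{pmatrix}Q&S^\top\\S&R\end{pmatrix},\qquad\hat O=\begin{pmatrix}\hat Q&\hat S^\top\\\hat S&\hat R\end{pmatrix}$$
are symmetric. Given another terminal functional $H$, the problem is
$$\underset{u\in\mathcal U}{\textbf{minimise}}\quad J(u)\qquad\textbf{subject to}\quad H(u)\le0.\tag{P}$$
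It is *strictly feasible* if $H(u_0)<0$ for some $u_0$. We assume the following.

**(H1)** The coefficients are deterministic, measurable and bounded, and $B,C,D,S,R,\hat D,\hat R$ are continuous.

**(H2)** $J^0$ is coercive.

**(H3)** $\Sigma_0=\operatorname{Cov}(\xi)$ is positive definite.

By (H3) we may fix a centred $\mathcal F_0$-measurable scalar $\eta$ with $\mathbb E[\eta^2]=1$. For $P\in\mathbb S^n$ define
$$\mathcal Q(P)=PA+A^\top P+C^\top PC+Q,\qquad\mathcal S(P)=B^\top P+D^\top PC+S,$$
$$\mathcal R(P)=R+D^\top PD,\qquad\hat{\mathcal R}(P)=\hat R+\hat D^\top P\hat D .$$
The first two conditions below concern the values of the coefficients at one time. The third concerns a modulus.

**(C1)** If $\mathcal R(P)\succeq0$, $\mathcal R(P)v=0$ and $\mathcal S(P)^\top v=0$, then $v=0$.

**(C2)** If $\mathcal R(P)\succ0$, then $\hat{\mathcal R}(P)\succ0$.

**(C3)** $\int_0^1\omega(t)^{-2}dt=\infty$.

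Section 4.2 lists systems which satisfy (C1) and (C2). Our last assumption combines the three conditions.

**(H4)** (C1) and (C2) hold at every time, and $R,D$ are $\omega$-continuous for a modulus satisfying (C3).

Throughout this section, $L=J+\Psi$ for some terminal functional $\Psi$, and $G,\hat G,g,g_0$ denote the total terminal weights of $L$. The Riccati equation of $L$ is
$$\dot P+\mathcal Q(P)=\mathcal S(P)^\top\mathcal R(P)^{-1}\mathcal S(P),\qquad P(T)=G.\tag{2.1}$$

**Lemma 2.2.1** *Let $P$ be an absolutely continuous solution of (2.1) with $\mathcal R(P)\succ0$ almost everywhere. Put $\Theta=-\mathcal R(P)^{-1}\mathcal S(P)$ and $f=\tilde u-\Theta\tilde X$. Then*
$$L(u)=\operatorname{tr}(P(0)\Sigma_0)+\mathbb E\int_0^T\langle\mathcal R(P)f,f\rangle\,dt+\hat L(\bar u),\tag{2.2}$$
*where, with $z=\hat C\bar X+\hat D\bar u+\sigma$,*
$$\hat L(\bar u)=\int_0^T\Big[\Big\langle\hat O\binom{\bar X}{\bar u},\binom{\bar X}{\bar u}\Big\rangle+z^\top Pz\Big]dt+\langle\hat G\bar X(T)+2g,\bar X(T)\rangle+g_0 .$$

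*Proof.* We have $d\tilde X=(A\tilde X+B\tilde u)dt+(C\tilde X+D\tilde u+z)dW$. Apply Itô's formula to $\langle P\tilde X,\tilde X\rangle$ and take expectations. The products of $z$ with centred terms vanish. Completing the square with (2.1) gives (2.2). $\square$

Note that $\hat L^0(\bar u)$ equals $\int_0^T\langle\hat{\mathcal R}(P)\bar u,\bar u\rangle dt$ plus terms which contain a factor $\bar X$.

**Lemma 2.2.2** *Let $\Theta\in L^2(0,T;\mathbb R^{m\times n})$.*

*(i) The map $u\mapsto u-\Theta\tilde X$ is an affine homeomorphism of $\mathcal U$ which preserves $\bar u$.*

*(ii) If $\tilde u=\Theta\tilde X$, then*
$$\operatorname{Cov}(X(t))\succeq\lambda_{\min}(\Sigma_0)\exp\Big(-2\int_0^T|A+B\Theta|\,ds\Big)I .$$

*Proof.* For (i), the inverse is obtained by solving a linear equation with coefficients $A+B\Theta\in L^1$ and $C+D\Theta\in L^2$. Both maps are continuous by Gronwall's inequality, as in [13, Lemma 2.5].

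For (ii), the covariance satisfies $\dot\Sigma\succeq(A+B\Theta)\Sigma+\Sigma(A+B\Theta)^\top$. Hence $\Sigma\succeq\Phi\Sigma_0\Phi^\top$, where $\Phi$ is the fundamental matrix of $A+B\Theta$. The operator norm of $\Phi^{-1}$ is at most $\exp\int_0^T|A+B\Theta|\,ds$. $\square$

**Theorem 2.2.3** *Assume (H1), (H3) and (H4). If $L$ attains its minimum on $\mathcal U$, then (2.1) has a solution with $\mathcal R(P)\succ0$ on the closed interval $[0,T]$.*

*Proof.* Let $u^*$ be a minimiser. Then $L^0\ge0$. The functional $L(u)+\varepsilon\|\tilde u\|^2$ is $L$ with $R$ replaced by $R+\varepsilon I$. Let $\mathcal E$ be the set of $\varepsilon>0$ for which its Riccati equation has a solution $P_\varepsilon$ with
$$N_\varepsilon:=\mathcal R(P_\varepsilon)+\varepsilon I\succ0\quad\text{on }[0,T].$$
By continuous dependence, $\mathcal E$ is open. It contains all large $\varepsilon$, since the equation tends to the linear equation $\dot P+\mathcal Q(P)=0$ as $1/\varepsilon\to0$. For $\varepsilon\in\mathcal E$ write
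$$\mathcal S_\varepsilon=\mathcal S(P_\varepsilon),\qquad\Theta_\varepsilon=-N_\varepsilon^{-1}\mathcal S_\varepsilon,\qquad M_\varepsilon=\mathcal S_\varepsilon^\top N_\varepsilon^{-1}\mathcal S_\varepsilon\succeq0 .$$
The constants $c,K$ below do not depend on $\varepsilon$.

*Step 1: $\mathcal R(P_\varepsilon)\succeq0$.* Fix $t<T$ and a unit vector $v$. In the system with $\xi=0$ and $\sigma=0$, use the centred control $w=\Theta_\varepsilon X+\eta v\mathbf 1_{[t,t+h]}$. On $[t,t+h]$ we have $\mathbb E|X|^2=O(h)$, so $\|w\|^2\ge h-o(h)$. By (2.2),
$$\int_t^{t+h}\langle N_\varepsilon v,v\rangle\,ds=L^0(w)+\varepsilon\|w\|^2\ge\varepsilon\,(h-o(h)).$$
Letting $h\to0$ and using continuity gives $N_\varepsilon\succeq\varepsilon I$ on $[0,T]$.

*Step 2: uniform bounds.* Fix the mean of the control to be $\bar u^*$. By (2.2) there is a number $a_\varepsilon$ such that, for every centred $w$,
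$$L(\bar u^*+w)+\varepsilon\|w\|^2=a_\varepsilon+\mathbb E\int_0^T\langle N_\varepsilon(w-\Theta_\varepsilon\tilde X),w-\Theta_\varepsilon\tilde X\rangle\,dt.\tag{2.3}$$
Let $w_\varepsilon$ be the feedback control $w=\Theta_\varepsilon\tilde X$. Substituting first $w_\varepsilon$ and then $\tilde u^*$ yields
$$L(u^*)+\varepsilon\|w_\varepsilon\|^2\le a_\varepsilon\le L(u^*)+\varepsilon\|\tilde u^*\|^2 .$$
In particular,
$$\|w_\varepsilon\|\le\|\tilde u^*\|.\tag{2.4}$$
Now substitute $w=0$ in (2.3), and let $\Gamma$ be the covariance of the resulting state. Then
$$\int_0^T\operatorname{tr}(M_\varepsilon\Gamma)\,dt=L(\bar u^*)-a_\varepsilon\le L(\bar u^*)-L(u^*).$$
Lemma 2.2.2(ii) with $\Theta=0$ gives $\Gamma\succeq cI$. Applying Gronwall's inequality to $\dot P_\varepsilon+\mathcal Q(P_\varepsilon)=M_\varepsilon$, we obtain
$$\int_0^T\operatorname{tr}M_\varepsilon\,dt\le K,\qquad\sup_t|P_\varepsilon(t)|\le K.\tag{2.5}$$

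By (2.5) and Step 1, the $P_\varepsilon$ are uniformly Lipschitz as long as $\varepsilon$ stays away from zero. The Arzelà–Ascoli theorem shows that $\mathcal E$ is closed in $(0,\infty)$. Therefore $\mathcal E=(0,\infty)$. From now on $\varepsilon\le1$.

*Step 3: the gains are bounded in $L^2$.* The points $(t,P_\varepsilon(t))$ lie in the compact set where $|P|\le K$ and $\mathcal R(P)\succeq0$. On this set $\mathcal R^2+\mathcal S\mathcal S^\top$ is continuous, and it is positive definite by (C1). Hence
$$N_\varepsilon^2+\mathcal S_\varepsilon\mathcal S_\varepsilon^\top\succeq cI .$$
Taking traces against $N_\varepsilon^{-1}$ and against $N_\varepsilon^{-2}$ gives
$$c\operatorname{tr}N_\varepsilon^{-1}\le\operatorname{tr}N_\varepsilon+\operatorname{tr}M_\varepsilon,\qquad c\operatorname{tr}N_\varepsilon^{-2}\le m+|\Theta_\varepsilon|^2.\tag{2.6}$$
The first inequality and (2.5) bound $\Theta_\varepsilon$ in $L^1$. By Lemma 2.2.2(ii), the covariance $\Sigma_\varepsilon$ of the state under $\bar u^*+w_\varepsilon$ then satisfies $\Sigma_\varepsilon\succeq cI$. With (2.4),
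$$c\int_0^T|\Theta_\varepsilon|^2dt\le\int_0^T\operatorname{tr}(\Theta_\varepsilon\Sigma_\varepsilon\Theta_\varepsilon^\top)\,dt=\|w_\varepsilon\|^2\le K.$$
Let $\nu_\varepsilon(t)$ be the least eigenvalue of $N_\varepsilon(t)$. The second inequality in (2.6) now gives
$$\int_0^T\nu_\varepsilon(t)^{-2}\,dt\le K.\tag{2.7}$$

*Step 4: $\nu_\varepsilon$ is bounded below.* Since $M_\varepsilon=-\mathcal S_\varepsilon^\top\Theta_\varepsilon$, the derivatives $\dot P_\varepsilon$ are bounded in $L^2$. So the $P_\varepsilon$ are uniformly $1/2$-Hölder. With $\rho(s)=\omega(s)+\sqrt s$, it follows that
$$|\nu_\varepsilon(t)-\nu_\varepsilon(\tau)|\le K\rho(|t-\tau|).$$
For any $\tau$, one of $[0,\tau]$ and $[\tau,T]$ has length at least $T/2$. Thus (2.7) implies
$$\sup_{\varepsilon\le1,\ \tau\in[0,T]}\ \int_0^{T/2}\frac{ds}{(\nu_\varepsilon(\tau)+K\rho(s))^2}<\infty.\tag{2.8}$$

The function $\rho^{-2}$ is not integrable at zero. If it were, then $s\rho(s)^{-2}\le\int_0^s\rho^{-2}\to0$. This would give $\rho\le2\omega$ near zero and contradict (C3). By monotone convergence, (2.8) therefore forces $\nu_\varepsilon(\tau)\ge c$ for all $\varepsilon\le1$ and all $\tau$.

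Finally, along some sequence $\varepsilon\to0$, the $P_\varepsilon$ converge uniformly. The limit satisfies $\mathcal R(P)\succeq cI$ and solves (2.1). $\square$

## 2.3 Existence of optimal controls

The next theorem covers any closed constraint for which a multiplier is available. Its proof shows that $L^0$ is a Legendre form in the sense of Hestenes [6].

**Theorem 2.3.1** *Assume (H1)–(H4). Let $\mathcal B\subseteq\mathcal U$ be non-empty and norm closed, and let $V=\inf_{\mathcal B}J$. Suppose that a terminal functional $\Psi$ satisfies*
$$\Psi\le0\ \text{ on }\mathcal B,\qquad L:=J+\Psi\ge V\ \text{ on }\mathcal U .$$
*Then $J$ attains its minimum on $\mathcal B$. Every optimal control $u^*$ minimises $L$ on $\mathcal U$ and satisfies $\Psi(u^*)=0$ and $\tilde u^*=\Theta\tilde X^*$, where $\Theta$ is the continuous gain given by (2.1).*

*Proof.* Take $u_k\in\mathcal B$ with $J(u_k)\to V$. By (H2) we may assume $u_k\rightharpoonup u^*$. We have $V\le L(u_k)\le J(u_k)$, so $L(u_k)\to V$.

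A continuous quadratic functional which is bounded below is convex, hence weakly lower semicontinuous. Therefore $L(u^*)=V$, and $u^*$ minimises $L$. For $w_k=u_k-u^*$ we get
$$L^0(w_k)=L(u_k)-L(u^*)\to0 .$$

Let $P$ be given by Theorem 2.2.3. By (C2) and continuity, both $\mathcal R(P)$ and $\hat{\mathcal R}(P)$ are uniformly positive definite. Let $X_k$ be the state of $w_k$ when $\xi=0$ and $\sigma=0$. Its mean solves a linear ordinary differential equation driven by $\bar w_k\rightharpoonup0$, so $\bar X_k\to0$ uniformly. Then (2.2) gives
$$L^0(w_k)\ge c\|\tilde w_k-\Theta\tilde X_k\|^2+c\|\bar w_k\|^2-o(1).$$
By Lemma 2.2.2(i), $w_k\to0$ in norm. Hence $u^*\in\mathcal B$ and $J(u^*)=V$.

For any optimal control we have $V\le L(u^*)\le J(u^*)=V$. So $\Psi(u^*)=0$ and $u^*$ minimises $L$. By (2.2) and Lemma 2.2.2(i), this forces $f=0$. $\square$

**Lemma 2.3.2 (S-lemma)** *Let $f,h$ be quadratic functions on a finite-dimensional real vector space, with $h<0$ somewhere. If $f\ge0$ wherever $h\le0$, then $f+\lambda h\ge0$ everywhere for some $\lambda\ge0$.*

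*Proof.* This is due to Yakubovich; see [10, Theorem 2.2]. $\square$

**Corollary 2.3.3** *Under (H1)–(H4), every strictly feasible problem (P) has an optimal control $u^*$. Moreover, there is $\lambda\ge0$ such that $u^*$ minimises $J+\lambda H$ on $\mathcal U$ and $\lambda H(u^*)=0$.*

*Proof.* Let $H(u_0)<0$, and let $V$ be the value of (P). For a finite-dimensional subspace $E$ containing $u_0$, consider the set of $\lambda\ge0$ such that $J+\lambda H\ge V$ on $E$. It is closed, and non-empty by Lemma 2.3.2. It is bounded by $(J(u_0)-V)/|H(u_0)|$.

These sets shrink as $E$ grows, so they have the finite intersection property. Take $\lambda$ in all of them and apply Theorem 2.3.1 with $\Psi=\lambda H$. $\square$

For the second application, let $\mu(u)=(\mathbb E[X(T)],\mathbb E[X(T)X(T)^\top])$. Prescribing $\mu(u)$ is the same as prescribing the terminal mean and covariance. We admit randomised controls by taking $\mathcal F_0=\sigma(\xi,U)$, where $U$ is uniform on $[0,1]$ and independent of $\xi$.

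**Corollary 2.3.4 (Covariance Steering)** *Assume (H1)–(H4), that $\Psi_0=0$, and that each hatted coefficient equals the unhatted one. Then the attainable set $\mu(\mathcal U)$ is convex. For every $y$ in its relative interior, exactly one control minimises $J$ subject to $\mu(u)=y$. It has the form $u=\Theta(t)X+k(t)$ with $\Theta$ and $k$ deterministic, so it does not use $U$.*

*Proof.* Write two controls as functionals of $(\xi,U,W)$, and let $0<p<1$. Use the first on $\{U<p\}$, with $U$ replaced by $U/p$. Use the second on $\{U\ge p\}$, with $U$ replaced by $(U-p)/(1-p)$. As there are no mean-field terms, the pair $(J,\mu)$ of this control is the corresponding convex combination of the two original pairs.

So $\mu(\mathcal U)$ is convex, and $V(y)=\inf\{J(u):\mu(u)=y\}$ is convex and finite on it. At a relative interior point, $V$ has a subgradient $\zeta$ [11, Theorem 23.4]. Theorem 2.3.1 applies with $\Psi(u)=\langle\zeta,y-\mu(u)\rangle$ and gives existence and the feedback form.

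Here $\hat G=G$. Itô's formula for $\langle PX,X\rangle$, with $\xi=0$ and $\sigma=0$, therefore gives
$$L^0(w)=\mathbb E\int_0^T\langle\mathcal R(P)(w-\Theta X),w-\Theta X\rangle\,dt .$$
This vanishes only for $w=0$, so $L$ has only one minimiser. $\square$

## 2.4 Conclusion

Each condition has been used once. Condition (C1) makes the gain large where $\mathcal R(P)$ is nearly singular. Condition (C3) makes a singularity cost infinite energy. Condition (C2) transfers positivity to the mean of the control.

# 3 Non-Existence

## 3.1 Introduction

We now prescribe a matrix $\mathcal R(P)$ or $\hat{\mathcal R}(P)$ which is singular at time zero, solve the Riccati equation forwards, and read off the control weight. Minimising sequences then spend part of their energy in a vanishing initial interval. A similar loss of attainment through concentration is known for entropy problems with moment constraints [3].

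## 3.2 Necessity of the three conditions

**Lemma 3.2.1** *Assume (H1) and (H2). Suppose that $L=J+H$ has a unique minimiser $u^*$ and that $L^0$ is not coercive. Then, for every $\gamma<H(u^*)$, the problem of minimising $J$ subject to $H\le\gamma$ is strictly feasible, has value $L(u^*)-\gamma$, and has no optimal control.*

*Proof.* Choose $w_k$ with $\|w_k\|=1$ and $L^0(w_k)\to0$. Any weak limit $w$ has $L^0(w)=0$, so $u^*+w$ minimises $L$ and $w=0$. Thus $w_k\rightharpoonup0$. By (H2), after passing to a subsequence,
$$H^0(w_k)=L^0(w_k)-J^0(w_k)\to-a<0 .$$
For fixed $s$,
$$H(u^*+sw_k)\to H(u^*)-as^2,\qquad J(u^*+sw_k)\to L(u^*)-H(u^*)+as^2 .$$
If $as^2>H(u^*)-\gamma$, these controls are eventually strictly feasible. Letting $as^2$ decrease to $H(u^*)-\gamma$ shows that the value is at most $L(u^*)-\gamma$.

Every feasible $u$ differs from $u^*$. Hence $J(u)\ge L(u)-\gamma>L(u^*)-\gamma$. $\square$

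By a *class* we mean a non-empty set $\mathfrak C$ of values of $(A,B,C,D,O,\hat A,\hat B,\hat C,\hat D,\hat O)$, in fixed dimensions $n,m,d$, with two properties:

- every member has $O\succ0$, $\hat O\succ0$ and $D\ne0$;
- every member remains in $\mathfrak C$ after all sufficiently small symmetric changes of $R$ and $\hat R$.

A problem (P) is *of type $(\mathfrak C,\omega)$* if these coefficients form an $\omega$-continuous path in $\mathfrak C$, $\sigma$ is bounded and deterministic, the weights of $\Psi_0$ are positive semi-definite, and $\Sigma_0\succ0$. The horizon and the terminal functional $H$ are arbitrary. Such a problem satisfies (H1)–(H3).

**Theorem 3.2.2** *For any class $\mathfrak C$ and any modulus $\omega$, the following are equivalent.*

*(a) Every strictly feasible problem of type $(\mathfrak C,\omega)$ has an optimal control.*

*(b) Every member of $\mathfrak C$ satisfies (C1) and (C2), and $\omega$ satisfies (C3).*

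*If (b) fails, there is a counterexample in which only one of $R,\hat R$ depends on time and all other coefficients are constant. If (C1) or (C2) fails, this dependence can be taken Lipschitz.*

*Proof.* Corollary 2.3.3 shows that (b) implies (a). Suppose that (b) fails. Take $\sigma=0$, a centred $\xi$ with $\Sigma_0\succ0$, and $\Psi_0=\mathbb E|X(T)|^2$. Since $H$ is arbitrary, we may prescribe the terminal weights $G,\hat G$ of $L=J+H$, and we take $g=0$ and $g_0=0$.

On a short interval $[0,T]$ with $T\le1$, we shall construct the coefficients, a matrix $\hat G$, and a solution $P$ of (2.1) with $G:=P(T)$, such that:

1. $\mathcal R(P)\succ0$ on $(0,T]$ and $\Theta\in L^2$;
2. $\hat L(\bar u)>0$ for every $\bar u\ne0$;
3. at time zero, $\mathcal R(P)v=0$ or $\hat{\mathcal R}(P)v=0$ for some unit vector $v$.

These properties suffice. By 1, 2 and Lemmas 2.2.1 and 2.2.2, $L$ has a unique minimiser, given by $f=0$ and $\bar u=0$. Put $e_k=\sqrt k\,\mathbf 1_{[0,1/k]}v$. In the system with zero initial state, take $(f,\bar u)=(\eta e_k,0)$ in the first alternative of 3, and $(f,\bar u)=(0,e_k)$ in the second.

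The corresponding controls have norms bounded away from zero, and $\sup_t|\bar X|\le K/\sqrt k$. By (2.2) and continuity at time zero, $L^0$ tends to zero along them. So $L^0$ is not coercive, and Lemma 3.2.1 provides the counterexample.

In both cases below, the time-dependent weight is continuous and starts from a member of $\mathfrak C$. The path therefore stays in $\mathfrak C$ when $T$ is small. Lipschitz paths are $\omega$-continuous because $\omega$ is concave.

*Case 1: some member violates (C2).* Take $P_1$ such that $\mathcal R(P_1)\succ0$ and $\hat{\mathcal R}(P_1)$ is not positive definite. Let $P_0$ be the first point on the segment from $0$ to $P_1$ at which $\hat{\mathcal R}$ is singular. Then $\mathcal R(P_0)\succ0$, $\hat{\mathcal R}(P_0)\succeq0$, and $\hat{\mathcal R}(P_0)v=0$ for a unit vector $v$.

Add $\delta(I-vv^\top)$ to $\hat R$, with $\delta>0$ small enough to remain in $\mathfrak C$. Let $\hat N_0$ be the new value of $\hat{\mathcal R}(P_0)$. Solve the Riccati equation forwards from $P(0)=P_0$. For small $T$ the solution is smooth and has property 1. Define the smooth weight
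$$\hat R(t)=\hat N_0+t\,vv^\top-\hat D^\top P(t)\hat D .$$
Then property 3 holds. Writing $\bar u=av+b$ with $b\perp v$, we have
$$\langle\hat{\mathcal R}(P)\bar u,\bar u\rangle\ge ta^2+\delta|b|^2.\tag{3.1}$$
It remains to choose $\hat G$ so that property 2 holds.

Suppose first that $\hat Bv=0$, and take $\hat G=0$. Only $b$ drives the mean, so $|\bar X(t)|\le K\sqrt t\,\|b\|$. The terms of $\hat L$ which contain $\bar X$ are then bounded by
$$K\int_0^T|\bar X|\,(|\bar X|+|a|+|b|)\,dt\le K\sqrt T\int_0^T(ta^2+|b|^2)\,dt .$$
Together with (3.1), this gives property 2 for small $T$.

Suppose next that $\hat Bv\ne0$. Choose $\Pi_0\in\mathbb S^n$ with
$$\Pi_0\hat Bv=-(\hat C^\top P_0\hat D+\hat S^\top)v .$$
For $\beta\ge1$ and $T\le\beta^{-2}$, put $\Pi(t)=\Pi_0+\beta tI$ and $\hat G=\Pi(T)$. Differentiating $\langle\Pi\bar X,\bar X\rangle$ gives
$$\hat L(\bar u)=\int_0^T\big[\beta|\bar X|^2+\langle Y\bar X,\bar X\rangle+2\langle Z\bar X,\bar u\rangle+\langle\hat{\mathcal R}(P)\bar u,\bar u\rangle\big]dt,$$
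where
$$Y=\Pi\hat A+\hat A^\top\Pi+\hat C^\top P\hat C+\hat Q,\qquad Z=\hat B^\top\Pi+\hat D^\top P\hat C+\hat S .$$
These matrices are bounded independently of $\beta$. The choice of $\Pi_0$ gives $|Z^\top v|\le K\beta t\le K\sqrt t$. By (3.1), the integrand is at least
$$(\beta-K)|\bar X|^2-K|\bar X|\,(\sqrt t\,|a|+|b|)+ta^2+\delta|b|^2 .$$
For large $\beta$ this is at least $\frac12(ta^2+\delta|b|^2)$, which proves property 2.

*Case 2: (C2) holds throughout $\mathfrak C$.* If some member violates (C1), take that member, with a matrix $P_0$ and a unit vector $v$ which witness the violation, and put $\phi(t)=t$.

Otherwise (C3) fails. Then take any member and put $\phi=\omega$. Since $D\ne0$, there is a least $s>0$ for which $\mathcal R(-sI)$ is singular. Let $P_0=-sI$, and let $v$ be a unit vector in the kernel.

In either situation $\mathcal R(rP_0)\succ0$ for $0\le r<1$, so (C2) gives $\hat{\mathcal R}(P_0)\succeq0$. Add $\delta(I-vv^\top)$ to $R$ and $\delta I$ to $\hat R$, with $\delta>0$ small. This leaves $\mathcal S$ unchanged. Now $N_0:=\mathcal R(P_0)$ is positive semi-definite with kernel $\mathbb Rv$, and $\hat{\mathcal R}(P_0)\succeq\delta I$.

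Put $\ell(P)=\mathcal S(P)^\top v$ and $F(P)=\mathcal S(P)^\top N_0^\dagger\mathcal S(P)-\mathcal Q(P)$. Consider
$$\dot P=F(P)+\frac{\ell(P)\ell(P)^\top}{\phi(t)},\qquad P(0)=P_0.\tag{3.2}$$
Given a solution, define
$$R(t)=N_0+\phi(t)vv^\top-D^\top P(t)D .$$
Then $\mathcal R(P)=N_0+\phi vv^\top$, whose inverse for $t>0$ is $N_0^\dagger+vv^\top/\phi$. So (3.2) is exactly the Riccati equation, property 3 holds, and
$$\Theta=-N_0^\dagger\mathcal S(P)-\frac{v\,\ell(P)^\top}{\phi}.\tag{3.3}$$

If (C1) fails, then $\ell(P_0)=0$ and so $|\ell(P)|\le K|P-P_0|$. Consider the continuous symmetric paths with
$$|P(t)-P_0|\le(|F(P_0)|+1)\,t .$$
Along them, the right side of (3.2) has norm at most $|F(P_0)|+Kt$, and it is Lipschitz in $P$ uniformly in $t$. For small $T$, the Picard map is therefore a contraction of this set in the supremum norm. The solution is Lipschitz, and so is $R$. By (3.3), $\Theta$ is bounded.

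If instead $\phi=\omega$ violates (C3), then $1/\phi\in L^2(0,1)$. The right side of (3.2) is locally bounded and locally Lipschitz in $P$, with the integrable constant $K(1+1/\omega)$. A local solution exists, and both $\dot P$ and $\Theta$ lie in $L^2$. In particular, $P$ is $1/2$-Hölder. Moreover,
$$h\,\omega(h)^{-2}\le\int_0^1\omega^{-2}\,dt<\infty\qquad(0<h\le1),$$
so $\sqrt h\le K\omega(h)$. A concave modulus is itself $\omega$-continuous. Hence $R$ is $\omega$-continuous.

This proves property 1. For property 2, take $\hat G=0$. When $T$ is small we have $\hat{\mathcal R}(P)\succeq\frac\delta2I$ and $\|\bar X\|\le KT\|\bar u\|$. Therefore $\hat L(\bar u)\ge(\frac\delta2-KT)\|\bar u\|^2$, and a further reduction of $T$ completes the proof. $\square$

## 3.3 Conclusion

In every counterexample, $\lambda=1$ is a Lagrange multiplier with no duality gap, and the Lagrangian has a unique minimiser in feedback form. That minimiser is infeasible. So the step of [12] which fails without convexity is the passage from the multiplier to a control satisfying the KKT conditions.

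# 4 Examples

## 4.1 Introduction

We first check the three conditions for some standard systems. We then solve two scalar problems in closed form.

## 4.2 Systems which satisfy the conditions

Condition (C2) holds whenever $\hat D=D$ and $\hat R\succeq R$, and in particular without mean-field terms. Condition (C3) holds for $\omega(t)=t^\alpha$ exactly when $\alpha\ge1/2$. For a modulus equal to $\sqrt t\,\log^\beta(1/t)$ near zero, it holds exactly when $\beta\le1/2$. Lévy's modulus for Brownian paths is thus a borderline case on the side of existence.

**Example 4.2.1** *Condition (C1) holds in each of the following cases.*

*(i) The noise is proportional to the input: $D_j=\rho_jB$ with scalars $\rho_j$, while $S=0$, $R\succ0$ and $I+\sum_j\rho_jC_j$ is invertible.*

*(ii) $d=1$, $D$ is invertible, and the symmetric part of $SD-RD^{-1}(B+CD)$ is definite.*

*Proof.* In (i), $\mathcal S(P)=B^\top P(I+\sum_j\rho_jC_j)$. So $\mathcal S(P)^\top v=0$ gives $PBv=0$, and then $\mathcal R(P)v=Rv$.

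In (ii), $\mathcal R(P)v=0$ gives $v^\top D^\top P=-v^\top RD^{-1}$. Hence
$$v^\top\mathcal S(P)Dv=v^\top\big(SD-RD^{-1}(B+CD)\big)v,$$
which is non-zero unless $v=0$. $\square$

Either case, together with $O,\hat O\succ0$, $\hat D=D\ne0$ and $\hat R\succ R$, defines a class on which (C3) alone decides Theorem 3.2.2.

## 4.3 Explicit solutions

In this section $n=m=d=1$ and $dX=u\,(dt+dW)$.

**Example 4.3.1** *Let $\omega$ violate (C3), and put*
$$q(t)=1+\int_0^t\frac{ds}{\omega(s)},\qquad R=\omega+\frac1q .$$
*The problem of minimising $J(u)=\mathbb E\int_0^1Ru^2dt$ subject to $\mathbb E[X(1)^2]\ge\gamma$ has no optimal control when*
$$\gamma>\gamma^*:=\mathbb E[\xi^2]\;q(1)^2\exp\int_0^1\frac{dt}{\omega^2q^2}.$$

*Proof.* The function $P=-1/q$ solves $\dot P=P^2/(R+P)$, with $R+P=\omega$. The gain $\Theta=\dot q/q$ lies in $L^2$, and Itô's formula gives
$$J(u)-\frac{\mathbb E[X(1)^2]}{q(1)}=-\mathbb E[\xi^2]+\mathbb E\int_0^1\omega\,(u-\Theta X)^2dt .$$
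The unique minimiser is $u=\Theta X$. For this control,
$$\mathbb E[X(1)^2]=\mathbb E[\xi^2]\exp\int_0^1(2\Theta+\Theta^2)\,dt=\gamma^* .$$
The controls with $u-\Theta X=\sqrt k\,\mathbf 1_{[0,1/k]}$ show that the quadratic part is not coercive. Lemma 3.2.1 applies. $\square$

For $\omega(t)=t^{1/3}$ and $\mathbb E[\xi^2]=1$, we find
$$\gamma^*=\tfrac{25}4\exp\Big(\tfrac35+\sqrt{\tfrac32}\arctan\sqrt{\tfrac32}\Big)\approx33.71 .$$
This is the counterexample of Section 1.1. The positive statement made there follows from Corollary 2.3.3 and Example 4.2.1(i).

**Remark** *Put $y=e^{-t}P+\int_0^te^{-s}R\,ds$ and $\theta=\int_0^te^{-s}R\,ds-e^{-t}R$. The scalar Riccati equation becomes $\dot y=e^{-2t}R^2/(y-\theta)$. After a change of time, this is the chordal Loewner equation with driving function $\theta$, for which the exponent $1/2$ is also critical [8]. The proofs above do not use this connection.*

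**Example 4.3.2** *Let $\gamma>0$. The problem of minimising $J(u)=\mathbb E\int_0^Tu^2dt$ subject to $\operatorname{Var}X(T)\ge\gamma$ has an optimal control if and only if $\xi$ is not deterministic.*

*Proof.* If $\xi$ is not deterministic, Corollary 2.3.3 applies. Otherwise we may translate and assume $\xi=0$.

Define $p(t)\in(0,1]$ by $t=1/p+\log p-1$. Then $p(0)=1$ and $\dot p=-p^2/(1-p)$. The function $\Theta=p/(1-p)=-\dot p/p$ is integrable, and
$$F(u):=J(u)-p(T)\,\mathbb E[X(T)^2]=\mathbb E\int_0^T(1-p)(u-\Theta X)^2dt\ge0 .$$
If $F(u)=0$, then $u=\Theta X$. It follows that $\mathbb E|X(t)|=\mathbb E|X(s)|\exp\int_s^t\Theta$ for $0<s<t$. Letting $s\to0$ gives $X=0$ and $u=0$.

Next, use zero control before a time $s>0$, and $u=\Theta X+h^{-1/2}\mathbf 1_{[s,s+h]}$ afterwards. As $h\to0$, we have $F(u)\to1-p(s)$ and $\liminf\|u\|\ge1$. Letting $s\to0$ produces unit vectors $w_k$ with $F(w_k)\to0$. They converge weakly to zero, because $F$ is convex and vanishes only at zero.

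Therefore
$$J-p(T)\operatorname{Var}X(T)=F+p(T)\,(\mathbb E[X(T)])^2$$
has the unique minimiser $0$ and tends to zero along $w_k$. Lemma 3.2.1 applies. $\square$

## 4.4 Conclusion

Example 4.3.1 shows that the regularity threshold is already present without mean-field terms. Example 4.3.2 shows that (H3) cannot be removed, even for constant coefficients.

# 5 Conclusion

On the classes of Theorem 3.2.2, the multiplier method of [12] extends to every strictly feasible quadratic terminal constraint exactly when (C1), (C2) and (C3) hold. This is a statement about classes: an individual problem may have a solution although one of the conditions fails.

With several constraints and mean-field terms, Theorem 2.3.1 requires a multiplier to be given. Corollary 2.3.4 does not cover targets on the relative boundary of the attainable set. Random coefficients and cone-constrained controls, as in [12, Section 2.2], are not treated here.
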